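\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\newcommand{\ba}{\mathbf a}\newcommand{\bA}{\mathbf A}\newcommand{\be}{\mathbf e}
\newcommand{\bq}{\mathbf q}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cI}{\mathcal I}\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}

\title{Projected Gradient Descent with Learned Scores:\\ Link-Specific Optimal Rates for Nonlinear Inverse Problems with Generative Priors}
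\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal estimation from $n$ Gaussian measurements passed through an unknown random link, when the signal lies near the range of an $L$-Lipschitz generative model with $k$-dimensional inputs. Liu and Han showed that projected gradient descent (PGD) reaches error $\epsilon$ from roughly $(k\log L)/\epsilon^2$ samples. This is optimal for the least informative links, but far from optimal for many others. We propose a PGD algorithm that learns its loss function from the data at every iteration. It converges linearly, retains the earlier error bound, and satisfies a sharper bound that depends on the link. For every link with a monotone likelihood ratio, roughly $(k\log L+N)/H(\epsilon)$ samples suffice. Here $H(\epsilon)$ is the squared Hellinger distance between single observations of two signals at angle $\epsilon$, and $N=\tilde O(1/\epsilon)$ counts the intervals on which the link is informative. When $N\lesssim k$, this matches up to logarithmic factors a lower bound that holds link by link, under a mild moment condition, even for estimators that know the link. We also show that the term $N$ cannot be removed.
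\end{abstract}

\section{Introduction}

In the single index model (SIM), a unit vector $\bx^*\in\R^p$ is observed through
\begin{equation}\label{eq:sim}
y_i=f_i(\ba_i^T\bx^*),\qquad i=1,\ldots,n,
\end{equation}
where the $\ba_i$ are standard Gaussian and the $f_i$ are independent copies of an unknown random function $f$. Following Bora \emph{et al.}~\cite{bora}, we model the signal by the range of an $L$-Lipschitz map defined on a ball of radius $r$ in $\R^k$.

Let $g\sim\cN(0,1)$, $\mu=\E[f(g)g]$ and $\psi=\|f(g)\|_{\psi_2}$. Liu and Han~\cite[Theorem~1]{liuhan} proved that PGD on the least-squares loss converges linearly to within
\begin{equation}\label{eq:old}
O\Big(\psi\sqrt{k\log(Lr/\delta)/n}+\delta+\tau\Big)
\end{equation}
of $\mu\bx^*$, where $\tau$ is the level of adversarial noise.

Least squares treats the nonlinearity as noise. As a result, \eqref{eq:old} does not tend to zero with the actual noise level, and it misses the $1/n$ decay that is possible for quantized data. In this paper, we ask how accurately the signal can be estimated \emph{for the link at hand}, and whether PGD can reach that accuracy without being told the link or the noise distribution.

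\subsection{Related Work}

{\bf Unknown links with structured priors:} The generalized Lasso was analyzed for convex priors in~\cite{pv} and for generative priors in~\cite{ls}. Liu and Liu~\cite{oneshot} showed that one projection of $\frac1n\bA^T\by$ already attains the rate in~\eqref{eq:old}, with weaker moment assumptions and with representation error. Guarantees that are uniform over signals were proved for generative priors in~\cite{csnl}, and for PGD with other structured priors in~\cite{abc}. These works weaken the hypotheses or strengthen the quantifiers. Their error is still of order $\sqrt{k/n}$ for every nonlinear link, even without noise.

{\bf Rates that depend on the link:} For known noiseless quantizers, PGD with a tailored loss attains error $\tilde O(k/n)$ for sparse and related priors~\cite{mm,cy}. Small-noise rates for binary regression without a prior appear in~\cite{kv,hm}. For unknown monotone links, Pananjady and Foster~\cite{pf} improve on least squares in the high signal regime, Dai \emph{et al.}~\cite{dai} obtain the rate $n^{-1/3}$ for sparse signals and general designs, and Sawaya \emph{et al.}~\cite{sui} estimate the link and then refit when $p$ is proportional to $n$. Adaptation to an unknown noise law is a classical topic~\cite{bickel}. For location estimation, its finite-sample possibilities and limits in terms of Hellinger distance are studied in~\cite{cv}.

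{\bf Ideas that we borrow:} Our update has the form of the FastICA iteration~\cite{ica}, and its correction term is analogous to the one in message passing~\cite{gamp}. We choose the loss by a variant of score matching~\cite{sm}, which is used to choose regression losses in~\cite{fkxs}. The quantity that governs our rate is related to the smoothed Fisher information of~\cite{glpv}. The fact that thresholding a likelihood ratio preserves Hellinger distance up to a logarithm is known~\cite{pjl}, and we adapt its proof.

\subsection{Contributions}

\begin{itemize}
\item We give a linearly convergent PGD algorithm with no step size to tune. For every link allowed in~\cite{liuhan}, it satisfies both the analogue of~\eqref{eq:old} and a link-specific bound (Theorem~\ref{thm:pgd}).
\item For every link with a monotone likelihood ratio, we express the link-specific bound in terms of Hellinger distance (Theorem~\ref{thm:mlr}). No continuity or parametric form is assumed.
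\item We prove a lower bound for each individual link, and a second lower bound that quantifies the cost of not knowing the link (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab} lists three consequences. The same algorithm gives all of them.

\begin{table}[h]
\caption{Error bounds for an unknown link, with $\Gamma=k\log\frac{Lr}{\delta}$ (see Section~\ref{sec:ex})}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Link & Bound in \cite{liuhan,oneshot} & This paper\\
\hline
Strictly increasing, noise level $\sigma\le1$ & $\sqrt{\Gamma/n}$ & $\big(\sigma+\frac{\log n}{n}\big)\sqrt{\Gamma/n}$\\
$1$-bit, noise level $\sigma\le1$ & $\sqrt{\Gamma/n}$ & $\sqrt{\sigma\Gamma/n}+\Gamma/n$\\
Quantizer with $Q$ unknown thresholds & $\sqrt{\Gamma/n}$ & $\tilde O\big(\frac{\Gamma}{nQ}+\frac1n\sqrt{\Gamma/Q}\big)$\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}

We write $B_2^k(r)$ for the Euclidean ball of radius $r$, $S^{p-1}$ for the unit sphere, and $\varphi$ for the standard normal density. Half-lines may be open or closed, and include $\emptyset$ and $\R$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. The notation $\tilde O$ hides logarithmic factors.

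\section{Preliminaries}

The sub-Gaussian norm is $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|X|^q)^{1/q}$, so that $|\mu|\le\sqrt2\psi$. Let $P_z$ be the law of $f(z)$, and let $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{definition}\label{def:H}
Let $g,g'$ be jointly Gaussian standard normal variables with correlation $\cos b$. The \emph{Hellinger profile} of $f$ is
\[
H(b):=\E\,h^2(P_g,P_{g'}),\qquad\text{and we set}\qquad \bar H(b):=\frac{H(b)}{\log(e/H(b))}.
\]
A set $U\subseteq\R$ \emph{carries the scale $b$} if $\E\big[h^2(P_g,P_{g'})\one\{\frac{g+g'}2\in U\}\big]\ge H(b)/2$. We let $N(b)$ be the least $N$ such that every scale $b'\in[b,1]$ is carried by a union of $N$ intervals of length $b'$.
\end{definition}

Thus $\sqrt{H(b)}$ is the Hellinger distance between the laws of $(\ba_1,y_1)$ under two signals at angle $b$. The following lemma is proved in Appendix~\ref{app:mlr}.

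\begin{lemma}\label{lem:H}
The function $H$ is nondecreasing on $[0,\pi/2]$. For $0<b\le1$,
\[
H(2b)\le4H(b),\qquad H(b)\ge c\mu^2b^2/\psi^2,\qquad N(b)\le Cb^{-1}\sqrt{\log(e/H(b))}.
\]
\end{lemma}

\begin{definition}
The link has a \emph{monotone likelihood ratio (MLR)} if, for all $z<z'$, the density $dP_{z'}/d(P_z+P_{z'})$ has a nondecreasing version.
\end{definition}

Examples include $\phi(z+\eta)$ and $\phi(z)+\eta$, where $\phi$ is any nondecreasing function and $\eta$ is zero or has a log-concave density. They also include all binary links with a nondecreasing success probability, and all one-parameter exponential families with a nondecreasing natural parameter. Under MLR, $z\mapsto P_z(Y)$ is nondecreasing for every upper half-line $Y$.

\section{PGD for Unknown Nonlinearity}\label{sec:pgd}

We make the following assumptions. MLR is not needed in this section.
\begin{itemize}
\item The model $G:B_2^k(r)\to S^{p-1}$ is $L$-Lipschitz with range $\cK$, where $p\ge2$. As in~\cite{liuhan}, an exact projection $\cP_\cK$ is available. Unnormalized models are treated in Remark~\ref{rem:unnorm}.
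\item The signal $\bx^*\in S^{p-1}$ is fixed, with representation error $\Delta:=\min_{\bx\in\cK}\|\bx-\bx^*\|_2$.
\item The rows $\ba_i^T$ of $\bA$ are i.i.d.\ $\cN(\mathbf0,\mathbf I_p)$ and independent of the $f_i$ in~\eqref{eq:sim}. We have $\psi<\infty$ and $\mu>0$, and $n\ge4$ is even.
\item We observe $\tilde\by$ with $\|\tilde\by-\by\|_2\le\tau\sqrt n$.
\item The parameters $\delta>0$ and $\Gamma$ satisfy $Lr\ge\delta p$ and $\Gamma\ge k\log\frac{Lr}\delta$.
\end{itemize}

The algorithm is based on the following identity. Let $\bx$ be a unit vector at angle $\theta<\pi/2$ from $\bx^*$, and let $z=\ba^T\bx$. For a bounded function $s(z,y)$ that is Lipschitz in $z$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[s(z,y)\ba-\partial_zs(z,y)\bx\big]=\frac{D_\theta(s)}{\cos\theta}\,\bx^*,\qquad D_\theta(s):=\E\big[zs(z,y)-\partial_zs(z,y)\big].
\end{equation}
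Every $s$ with $D_\theta(s)>0$ therefore points to the signal. Moreover, $D_\theta(s)$ can be estimated from the pairs $(z_i,y_i)$, so a good $s$ can be selected by solving a two-dimensional problem.

{\bf Scores.} Let $\Lambda(u)=\max\{1-|u|,0\}$. A \emph{score} is a function
\[
s(z,y)=\sum_{j=1}^{N_s}\varsigma_j\,\Lambda\Big(\frac{z-c_j}{w_s}\Big)\one\{y\in Y_j\}.
\]
Here $1\le N_s\le n$, the width $w_s\in[1/n,1]$ is a power of two, $\varsigma_j=\pm1$, and the $Y_j$ are half-lines. The centers $c_j\in\frac{w_s}4\mathbb Z$ satisfy $|c_j|\le1/w_s$ and are at least $2w_s$ apart. Define
\[
E_s:=\bigcup_j\,(c_j-w_s,c_j+w_s)\times Y_j,\qquad t_s:=\frac{\Gamma+N_s\log n}{n},\qquad V_\theta(s):=\PP\big((z,y)\in E_s\big)+t_s.
\]
The law of $(z,y)$ depends only on $f$ and $\theta$. With $\partial_zs:=0$ at the kinks, we have
\begin{equation}\label{eq:env}
|s|\le\one_{E_s},\qquad w_s|\partial_zs|\le\one_{E_s},\qquad w_s|zs-\partial_zs|\le3\cdot\one_{E_s}.
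\end{equation}

{\bf One iteration.} Given a unit vector $\bx$, put $z_i=\ba_i^T\bx$. Let $\hat D(s)$ and $\hat V(s)$ be the empirical versions of $D_\theta(s)$ and $V_\theta(s)$, computed from $(z_i,\tilde y_i)_{i\le n/2}$. We select a score by solving
\begin{equation}\label{eq:select}
\mathrm{maximize}\quad\frac{\hat D(s)^2}{\hat V(s)}\qquad\text{s.t.}\quad w_s\hat D(s)\ge C_1\sqrt{\hat V(s)\,t_s},
\end{equation}
with ties broken by a fixed rule that uses only these pairs. The next iterate is $\cP_\cK(\bq)$, where
\begin{equation}\label{eq:update}
\bq=\frac2n\sum_{i>n/2}\big(s(z_i,\tilde y_i)\,\ba_i-\partial_zs(z_i,\tilde y_i)\,\bx\big).
\end{equation}
The vector $\bq/\langle\bq,\bx\rangle$ is a tangential gradient step from $\bx$ for the loss $-\int s\,dz$, with step size $1/\langle\bq,\bx\rangle$. Since $\cP_\cK$ is invariant under positive scaling, this is a PGD step.

Problem~\eqref{eq:select} does not involve $G$ and can be solved in time polynomial in $n$. For each width, a dynamic program over the centers maximizes the additive quantity $\hat D$ for each value of $N_s$ and each number of samples in $E_s$.

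{\bf Rounding.} All iterations use the same data. To control the resulting dependence, we draw one vector $\bv_0$ uniformly from $[0,1)^p$. We let $\cR(\bx)$ be the nearest point to $\bx$ in $\frac\delta{\sqrt p}(\mathbb Z^p+\bv_0)$, normalized to unit length. Then $\|\cR(\bx)-\bx\|_2\le\delta$ for unit $\bx$ and $\delta\le1$.

\begin{algorithm}[t]
\caption{PGD with learned scores (\texttt{PGD-Score})}\label{alg}
{\bf Input}: $\bA$, $\tilde\by$, $G$, $\delta$, $\Gamma$, number of iterations $T$\\
{\bf Initialize}: $\bq_0=\frac1n\bA^T\tilde\by$ and $\bx^{(0)}=\cP_\cK(\bq_0)$\\
{\bf Iterate}: For $t=0,\ldots,T-1$, apply~\eqref{eq:select}--\eqref{eq:update} at $\bx=\cR(\bx^{(t)})$ and set $\bx^{(t+1)}=\cP_\cK(\bq)$. If~\eqref{eq:select} is infeasible, set $\bx^{(t+1)}=\bx^{(t)}$.\\
{\bf Output}: $\hat\bx=\bx^{(T)}$ if $\langle\bq_0,\bx^{(0)}\rangle\,\|\bx^{(T)}-\bx^{(0)}\|_2\le2C_1\|\tilde\by\|_2\sqrt\Gamma/n$, and $\hat\bx=\bx^{(0)}$ otherwise
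\end{algorithm}

The procedure is summarized in Algorithm~\ref{alg}. Its accuracy is governed by the \emph{learnable information}
\begin{equation}\label{eq:I}
\cI(\theta):=\sup\Big\{\frac{D_\theta(s)^2}{V_\theta(s)}\ :\ w_sD_\theta(s)\ge C_2\sqrt{V_\theta(s)\,t_s}\Big\},
\end{equation}
where $\sup\emptyset=0$. The algorithm does not need to know this function.

\begin{theorem}\label{thm:pgd}
There are absolute constants $C_1,\ldots,C_4$ such that, if
\[
\theta_0:=C_4\Big(\frac\psi\mu\sqrt{\frac\Gamma n}+\Delta+\delta\Big)\le1,
\]
then with probability at least $1-Ce^{-\Gamma}$ the following hold for all $T$.
\begin{enumerate}
\item[(i)] $\|\hat\bx-\bx^*\|_2\le C(\theta_0+\tau/\mu)$.
\item[(ii)] If $\tau=0$ and $\epsilon>0$ satisfies
\begin{equation}\label{eq:cond}
n\,\cI(\theta)\max\{\theta,\epsilon\}^2\ge C_3\Gamma\qquad\text{for all }\theta\in[0,\theta_0],
\end{equation}
then $\|\hat\bx-\bx^*\|_2\le2^{-T}+C(\epsilon+\Delta+\delta)$.
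\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pgd}. The hypothesis $\theta_0\le1$ says, up to a constant, that the earlier bound is informative. Part~(i) is~\eqref{eq:old} divided by $\mu$, with representation error added.\footnote{The failure probability is of the same order as in the lemma that controls the nonlinearity in the proof of~\cite[Theorem~1]{liuhan}.} It is inherited from the initialization, which is the estimator of~\cite{oneshot}. The new content is part~(ii).

\begin{remark}\label{rem:unnorm}
In~\cite{liuhan}, the model is not normalized and its range contains $\mu\bx^*$. Appendix~\ref{app:unnorm} shows that our guarantees for the direction $\bx^*$ also hold in that setting, using only the Euclidean projection assumed there. Each step then includes a search over $O(1/\delta)$ scalings. After rescaling, the output also satisfies~\eqref{eq:old}.
\end{remark}

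\section{Optimal Rates for Monotone Nonlinearity}

We now evaluate the bound for MLR links. The proof of the next theorem is in Appendix~\ref{app:mlr}.

\begin{theorem}\label{thm:mlr}
There are absolute constants $c_0,C_5$ such that the following holds with $b_0:=c_0/\sqrt{\log(4\psi/\mu)}$. Suppose that $f$ has MLR, $\tau=0$ and $\theta_0\le b_0$. With probability at least $1-Ce^{-\Gamma}$, for every $b\in[1/n,b_0]$ satisfying
\begin{equation}\label{eq:learn}
n\bar H(b)\ge C_5\big(\Gamma+N(b)\log n\big),
\end{equation}
the output of Algorithm~\ref{alg} obeys
\[
\|\hat\bx-\bx^*\|_2\le2^{-T}+C\Big(b\sqrt{\frac{\Gamma}{n\bar H(b)}}+\Delta+\delta\Big).
\]
\end{theorem}

Take $b=\epsilon$ and $\Delta+\delta\le c\epsilon$. Then $O(\log\frac1\epsilon)$ projections give error $O(\epsilon)$ as soon as
\begin{equation}\label{eq:sample}
n\ge C\,\frac{\Gamma+N(\epsilon)\log n}{H(\epsilon)}\log\frac e{H(\epsilon)}+C\,\Gamma\,\frac{\psi^2}{\mu^2}\log\frac{4\psi}\mu.
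\end{equation}
The second term is the cost of initialization. By Lemma~\ref{lem:H}, the sample size $\psi^2\Gamma/(\mu\epsilon)^2$ required by~\eqref{eq:old} corresponds to the smallest possible value of $H(\epsilon)$.

For the lower bound, let $z,g$ be jointly Gaussian standard normal variables with correlation $\cos\epsilon$. Put $\bar P_z=\E[P_g\mid z]$ and
\[
K(\epsilon):=\E\Big[\frac{dP_g}{d\bar P_z}(f(g))\Big],
\]
with $K(\epsilon)=\infty$ if the density does not exist. This quantity appears only inside a logarithm. It is at most $M$ if $f$ takes $M$ values. By data processing, it is at most $1+\epsilon^2/\sigma^2$ if $\cN(0,\sigma^2)$ noise is added before the nonlinearity.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le\frac12$, $Lr\ge C\epsilon$, $\Gamma_\epsilon:=k\log\frac{Lr}\epsilon$ and $p\ge C\Gamma_\epsilon$. There is an $L$-Lipschitz $G:B_2^k(r)\to S^{p-1}$ for which, in each of the following cases, every estimator has error at least $\epsilon/3$ with probability at least $\frac12$ on some instance with $\bx^*\in\cK$ and $\tau=0$.
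\begin{enumerate}
\item[(a)] The link is any given $f$, known to the estimator, and $nH(\epsilon)\log\frac{eK(\epsilon)}{H(\epsilon)}\le c\Gamma_\epsilon$.
\item[(b)] The link is $f(z)=\sum_{j=1}^Q\one\{z>t_j\}$, with unknown thresholds in $[-1,1]$ that are at least $1/Q$ apart. Here $\Gamma_\epsilon\le Q\le n$ and $\epsilon\le c\sqrt{\Gamma_\epsilon/Q}\big/(n\log^{3/2}n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By part~(a), the first term of~\eqref{eq:sample} is optimal \emph{for each MLR link}, up to the factor $\log^2(eK(\epsilon)/H(\epsilon))$, whenever $N(\epsilon)\log n\le\Gamma$. By Lemma~\ref{lem:H}, this last condition is automatic for $\epsilon\ge C\log^{3/2}n/\Gamma$. Part~(b) shows that $N$ cannot be dropped from~\eqref{eq:sample}, as we explain below.

\section{Examples}\label{sec:ex}

In this section, $\Delta=\tau=0$, $\Gamma\ge\log n$, $n\ge C\Gamma$ and $\theta_0\le b_0$. We omit the terms $2^{-T}$ and $\delta$, and let $\eta\sim\cN(0,1)$.

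{\bf Increasing links.} Let $f(z)=\phi(z+\sigma\eta)$ with $\phi$ strictly increasing, or let $f(z)=\phi(z)+\sigma\eta$ with $\phi'\ge1$. In both cases,
\[
h^2(P_z,P_{z'})\ge1-e^{-(z-z')^2/(8\sigma^2)}.
\]
Hence $H(b)\ge c$ and $N(b)\le C/b$ for $b\ge\sigma$. If $b=\max\{\sigma,C\log n/n\}$ is at most $b_0$, Theorem~\ref{thm:mlr} gives error
\[
O\Big(\Big(\sigma+\frac{\log n}n\Big)\sqrt{\frac\Gamma n}\Big).
\]
In~\cite[Theorem~3]{liuhan}, the rate $\sigma\sqrt{\Gamma/n}$ is stated for more general sensing matrices, but for a \emph{known} $\phi$ with $\sup\phi'/\inf\phi'<\sqrt3$.

{\bf Noisy $1$-bit measurements.} Let $f(z)=\mathrm{sign}(z+\sigma\eta)$ with $\sigma\le1$. We apply Theorem~\ref{thm:pgd} with $s=\Lambda(z/w)\one\{y>0\}$, where $w$ is of order $\max\{\theta,\sigma,C\Gamma/n\}$. The function $F(z)=\PP(y>0\mid z)$ is a Gaussian distribution function of width $O(w)$. Thus $D_\theta(s)=\int\Lambda(z/w)\varphi(z)\,dF(z)\ge c$ and $V_\theta(s)\le Cw$. It follows that $\cI(\theta)\ge c/w$, and the error is
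\[
O\big(\sqrt{\sigma\Gamma/n}+\Gamma/n\big).
\]

{\bf Unknown quantizers.} Consider a quantizer as in Theorem~\ref{thm:lower}(b), for any $Q\ge1$. Here $H(b)$ is the probability that $g$ and $g'$ fall in different cells, which is of order $\min\{1,Qb\}$. For $b\le1/Q$, windows of length $Cb$ around the thresholds carry the scale $b$. Together with Lemma~\ref{lem:H} at larger scales, this gives $N(b)\le CQ$. If $b=C(\Gamma+Q\log n)\log n/(nQ)$ is at most $\min\{b_0,1/Q\}$, Theorem~\ref{thm:mlr} gives error
\[
\tilde O\Big(\frac\Gamma{nQ}+\frac1n\sqrt{\frac\Gamma Q}\Big).
\]
Parts (a) and (b) of Theorem~\ref{thm:lower} match the two terms, so this is the minimax rate up to logarithmic factors. Without $N$, the bound~\eqref{eq:sample} would give only the first term, which part~(b) rules out for $Q\gg\Gamma$.

\section{Conclusion}

By learning its loss, PGD can attain nearly the accuracy permitted by the particular unknown link, rather than by the worst link. Three limitations remain. The sharper bounds are proved for a fixed signal without adversarial noise, and for $\tau>0$ we only retain the earlier bound. The upper and lower bounds differ by logarithmic factors. When $N(\epsilon)\gg\Gamma$, we have identified the cost of not knowing the link for quantizers, but not for every link.

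\appendices

\section{Proof of Theorem~\ref{thm:pgd} (PGD for Unknown Nonlinearity)}\label{app:pgd}

The constants are chosen in the order $C_1,C_2,C_3,C_4$.

\subsection{Auxiliary Results for Theorem~\ref{thm:pgd}}

\begin{lemma}[Bernstein's inequality {\cite[Theorem~2.10]{blm}}]\label{lem:bern}
Let $X_1,\ldots,X_n$ be i.i.d.\ with $\E|X_1|^j\le j!\,B^j\pi$ for all integers $j\ge2$. With probability at least $1-2e^{-u}$, their average is within $CB(\sqrt{\pi u/n}+u/n)$ of its mean.
\end{lemma}

Let $\cM\subseteq\cK$ be a $\delta p^{-3/2}$-net of $\cK$. By the volume bound and $Lr\ge\delta p$, we may take $\log|\cM|\le C\Gamma$. Let $\cT$ consist of $\bx^*$, the coordinate vectors, and the normalized nonzero differences of points of $\cM\cup\{\bx^*\}$. Then $\log|\cT|\le C\Gamma$. Write $\|\be\|_\cT=\max_{\bv\in\cT}|\langle\be,\bv\rangle|$. Every point of $\cK$ is within $\ell_1$-distance $\delta$ of $\cM$, so
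\begin{equation}\label{eq:net}
|\langle\be,\bv-\bv'\rangle|\le\|\be\|_\cT\,(\|\bv-\bv'\|_2+4\delta)\qquad\text{for }\bv,\bv'\in\cK\cup\{\bx^*\}.
\end{equation}

\begin{lemma}\label{lem:proj}
Let $\cK'\subseteq\cK$ be closed and at distance $\Delta'$ from $\bx^*$. If $\bq=\alpha\bx^*+\be$ with $\alpha>0$, then
\[
\|\cP_{\cK'}(\bq)-\bx^*\|_2\le2\|\be\|_\cT/\alpha+\Delta'+4\delta.
\]
\end{lemma}
\begin{proof}
Let $a$ be the left-hand side, and let $\bar\bx\in\cK'$ be nearest to $\bx^*$. All points of $\cK'$ are unit vectors, so $\langle\bq,\cP_{\cK'}(\bq)-\bar\bx\rangle\ge0$. By~\eqref{eq:net}, this gives
\[
\tfrac\alpha2\big(a^2-\Delta'^2\big)\le\|\be\|_\cT\,(a+\Delta'+4\delta).
\]
Replace $\Delta'^2$ by $(\Delta'+4\delta)^2$ on the left and divide by $a+\Delta'+4\delta$.
\end{proof}

\begin{lemma}\label{lem:round}
With probability at least $1-e^{-\Gamma}$ over $\bv_0$, we have $\log|\cR(\cK)|\le C\Gamma$.
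\end{lemma}
\begin{proof}
Consider the cube of side $2\delta p^{-3/2}$ centered at a point of $\cM$. In each coordinate, the expected number of rounding boundaries that cross it is $2/p$. The coordinates are independent, so the expected number of rounded points that it produces is at most $(1+2/p)^p\le e^2$. Hence $\E|\cR(\cK)|\le e^2|\cM|$, and Markov's inequality applies.
\end{proof}

In the next two lemmas, $\tau=0$ and $\bx$ is a fixed unit vector at angle $\theta\le1$ from $\bx^*$, with $\cI(\theta)>0$. We drop the subscript $\theta$. We call an event \emph{likely} if it fails with probability at most $Ce^{-C'\Gamma}$, where $C'$ exceeds the constant in Lemma~\ref{lem:round} by one. The unnumbered constants in these lemmas do not depend on $C_1$ or $C_2$.

\begin{lemma}\label{lem:select}
It is likely that~\eqref{eq:select} is feasible and that its solution satisfies
\begin{equation}\label{eq:good}
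w_sD(s)\ge cC_1\sqrt{V(s)\,t_s},\qquad D(s)^2/V(s)\ge c\,\cI(\theta).
\end{equation}
\end{lemma}
\begin{proof}
Using the quantiles of $y$, choose $Cn$ pairs of half-lines $Y^-\subseteq Y^+$ with $\PP(y\in Y^+\setminus Y^-)\le1/n$, such that every half-line lies between the members of some pair. For a score $s$, let $s^-$ be obtained by replacing each $Y_j$ with $Y_j^-$, and let
\[
B_s=\bigcup_j\,(c_j-w_s,c_j+w_s)\times(Y_j^+\setminus Y_j^-).
\]
Then $s=s^-$ outside $B_s$, and $\PP(B_s)\le N_s/n\le t_s$. There are at most $n^{CN}$ pairs $(s^-,B_s)$ with $N_s=N$.

Apply Lemma~\ref{lem:bern}, with $u=Cnt_s$, to $\one_{B_s}$, $\one_{E_{s^-}}$ and $w_s(zs^--\partial_zs^-)$. By~\eqref{eq:env} and a union bound, it is likely that all scores satisfy
\[
|\hat V(s)-V(s)|+w_s|\hat D(s)-D(s)|\le C\sqrt{V(s)\,t_s}.
\]
Both $V$ and $\hat V$ are at least $t_s$, so this implies $cV\le\hat V\le CV$.

If $C_1$ is large, every feasible score therefore has $D\ge\hat D/2$, which gives the first claim. If $C_2$ is large compared with $C_1$, every score admitted in~\eqref{eq:I} is feasible and has $\hat D\ge D/2$. The second claim then follows from optimality in~\eqref{eq:select}.
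\end{proof}

\begin{lemma}\label{lem:step}
It is likely that the vector $\bq$ in~\eqref{eq:update} satisfies
\[
\|\cP_\cK(\bq)-\bx^*\|_2\le\frac\theta8+C\sqrt{\frac{\Gamma}{n\,\cI(\theta)}}+\Delta+4\delta.
\]
\end{lemma}
\begin{proof}
Condition on the first half of the sample, and assume~\eqref{eq:good}. The score $s$ is now fixed. Write $w,D,V$ for its parameters, and put $\pi=\PP(E_s)$ and $\zeta=\sqrt{V\Gamma/n}$. Then
\begin{equation}\label{eq:zeta}
\frac\Gamma n\le\zeta,\qquad\frac\zeta{wD}\le\frac C{C_1},\qquad\frac\zeta D\le C\sqrt{\frac\Gamma{n\,\cI(\theta)}}.
\end{equation}
Write $\bx=\bx^*\cos\theta+\bu\sin\theta$ with a unit vector $\bu\perp\bx^*$. Decompose $\bq=\alpha\bx^*+\beta\bu+\bq_\perp$, where $\bq_\perp$ is orthogonal to $\bx^*$ and $\bu$. We bound the three parts in turn.

\emph{The coefficient $\beta$.} The variable $\xi=\ba^T\bu$ is independent of $(\ba^T\bx^*,y)$, and $\partial_\xi s=\sin\theta\,\partial_zs$. Thus $\beta$ is an average of copies of $s\xi-\partial_\xi s$, which has mean zero by integration by parts.

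Put $\lambda=\theta/w$, so that $|\partial_\xi s|\le\lambda\one_{E_s}$. Let $M_0=\pi$ and $M_j=\E|s\xi|^j$ for $j\ge1$. For $j\ge2$, integration by parts and~\eqref{eq:env} give
\[
M_j=\E\,\partial_\xi\big(\mathrm{sign}(\xi)|\xi|^{j-1}|s|^j\big)\le(j-1)M_{j-2}+j\lambda M_{j-1}.
\]
Together with $M_1\le\sqrt{\pi M_2}$, the case $j=2$ yields $M_1\le(1+2\lambda)\pi$. By induction, $M_j\le j!\,(1+2\lambda)^j\pi$. Lemma~\ref{lem:bern} now shows that $|\beta|\le C(1+\theta/w)\zeta$ is likely.

\emph{The vector $\bq_\perp$.} Condition also on all $(\ba_i^T\bx^*,\ba_i^T\bu,y_i)$. For each $\bv\in\cT$, the variable $\langle\bq_\perp,\bv\rangle$ is then centered Gaussian with variance at most $\frac4{n^2}\sum_{i>n/2}s(z_i,y_i)^2$. By Lemma~\ref{lem:bern}, this is likely to be at most $CV/n$. A union bound over $\cT$ shows that $\|\bq_\perp\|_\cT\le C\zeta$ is likely.

\emph{The coefficient $\alpha$.} The quantity $\langle\bq,\bx\rangle=\alpha\cos\theta+\beta\sin\theta$ is an average of copies of $zs-\partial_zs$. It is therefore likely to be within $C\zeta/w$ of $D$. For large $C_1$, \eqref{eq:zeta} gives $|\langle\bq,\bx\rangle-D|\le D/4$ and $|\beta|\le D/4$. Hence $D/2\le\alpha\le3D$.

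By Lemma~\ref{lem:proj}, the error is at most $C(1+\theta/w)\zeta/D+\Delta+4\delta$. The claim follows from~\eqref{eq:zeta} for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pgd}}

Write $e_t=\|\bx^{(t)}-\bx^*\|_2$. We may assume $\tau\le c\mu$, since otherwise (i) is trivial and (ii) is vacuous. The hypothesis $\theta_0\le1$ implies $n\ge\Gamma$.

\emph{Initialization.} We have $\bq_0=\alpha_0\bx^*+\be$, where
\[
\alpha_0=\frac1n\sum_iy_i\,\ba_i^T\bx^*,\qquad\be=\frac1n(\mathbf I_p-\bx^*\bx^{*T})\bA^T\by+\frac1n\bA^T(\tilde\by-\by).
\]
The first part of $\be$ is centered Gaussian given $\by$. By Lemma~\ref{lem:bern} and Gaussian tail bounds, with probability $1-Ce^{-\Gamma}$ we have $\|\bA\bv\|_2\le C\sqrt n$ for all $\bv\in\cT$, and
\[
|\alpha_0-\mu|\le C\psi\sqrt{\Gamma/n},\qquad\|\by\|_2\le C\psi\sqrt n,\qquad\|\be\|_\cT\le C\big(\|\by\|_2\sqrt\Gamma/n+\tau\big).
\]
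Lemma~\ref{lem:proj} gives $e_0\le2\|\be\|_\cT/\alpha_0+\Delta+4\delta$. Also, \eqref{eq:net} gives $|\langle\be,\bx^{(0)}\rangle|\le C\|\be\|_\cT$. For large $C_4$, both $\alpha_0$ and $\hat\mu:=\langle\bq_0,\bx^{(0)}\rangle$ therefore lie in $[\mu/2,2\mu]$.

Put $R=C_1\|\tilde\by\|_2\sqrt\Gamma/(n\hat\mu)$. The output rule ensures
\[
\|\hat\bx-\bx^*\|_2\le e_0+2R\le C(\theta_0+\tau/\mu),
\]
which proves (i). When $\tau=0$ and $C_1,C_4$ are large, the same bounds give
\begin{equation}\label{eq:e0}
e_0\le R+\Delta+4\delta,\qquad e_0+2\Delta+10\delta\le\theta_0/4.
\end{equation}

\emph{Iterations.} By (i), we may assume $\epsilon\le\theta_0$. The vector $\bv_0$ is independent of the data. By Lemma~\ref{lem:round} and a union bound, with probability $1-Ce^{-\Gamma}$ the conclusion of Lemma~\ref{lem:step} holds at every point of $\cR(\cK)$ to which that lemma applies. We claim that
\begin{equation}\label{eq:ind}
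e_t\le2^{-t}e_0+\epsilon/4+2\Delta+9\delta.
\end{equation}
This is clear for $t=0$. If it holds for $t$, then by~\eqref{eq:e0} the angle $\theta$ between $\cR(\bx^{(t)})$ and $\bx^*$ satisfies $\theta\le2(e_t+\delta)\le\theta_0$. For large $C_3$, Lemma~\ref{lem:step} and~\eqref{eq:cond} give
\[
e_{t+1}\le\frac\theta8+\frac{\max\{\theta,\epsilon\}}8+\Delta+4\delta\le\frac{e_t}2+\frac\epsilon8+\Delta+\frac92\delta.
\]
This proves~\eqref{eq:ind} for $t+1$.

If $\hat\bx=\bx^{(T)}$, then (ii) follows. Otherwise $e_0+e_T>2R\ge2(e_0-\Delta-4\delta)$ by~\eqref{eq:e0}. Thus $e_0\le e_T+2\Delta+8\delta$, and (ii) follows again. \hfill$\square$

\subsection{Unnormalized Generative Models}\label{app:unnorm}

Let $\cK_0$ be the range of an $L_0$-Lipschitz model, with $\mu\bx^*\in\cK_0$ and $\mu\ne0$. Replacing $(\bx^*,f(\cdot))$ by $(-\bx^*,f(-\,\cdot))$ if necessary, we have $\mu>0$. Set $L=L_0/\mu$, so that choosing $\Gamma$ requires only a crude lower bound on $\mu$. Assume $\tau\le c\mu$, and let
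\[
\cK=\{\bv/\|\bv\|_2:\bv\in\cK_0,\ \|\bv\|_2\ge\mu/8\}.
\]
This is a $CL$-Lipschitz image of a subset of $B_2^k(r)$, so the bound on $|\cM|$ persists. Add to $\cT$ the normalized differences of a $\mu\delta p^{-3/2}$-net of $\cK_0$.

Let $\bq=\alpha\bx^*+\be$, $\lambda>0$ and $\bv_\lambda=\cP_{\cK_0}(\lambda\bq)$. Then $\|\bv_\lambda-\mu\bx^*\|_2^2\le2\langle\lambda\bq-\mu\bx^*,\bv_\lambda-\mu\bx^*\rangle$. The analogue of~\eqref{eq:net} gives
\begin{equation}\label{eq:scale}
\|\bv_\lambda-\mu\bx^*\|_2\le C\big(|\lambda\alpha-\mu|+\lambda\|\be\|_\cT+\mu\delta\big).
\end{equation}
In particular, $\hat\bv=\cP_{\cK_0}(\bq_0)$ satisfies~\eqref{eq:old} with resolution $\mu\delta$, and $\|\hat\bv\|_2\in[\mu/2,2\mu]$.

In each use of Lemma~\ref{lem:proj}, $\alpha$ is known up to a constant factor: it is of order $\|\hat\bv\|_2$ initially and of order $\langle\bq,\bx\rangle$ afterwards. Hence a known grid of $O(1/\delta)$ values of $\lambda$ contains one with $|\lambda\alpha-\mu|\le\mu\delta$. Let $\cK'\subseteq\cK$ consist of the directions of $\hat\bv$ and of those $\bv_\lambda$ on the grid whose norm is at least $\|\hat\bv\|_2/4$. We use $\cP_{\cK'}(\bq)$ in place of $\cP_\cK(\bq)$.

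By~\eqref{eq:scale}, $\Delta'\le C(\|\be\|_\cT/\alpha+\delta)$. Indeed, either the good $\bv_\lambda$ is within $\mu/2$ of $\mu\bx^*$ and is retained, or this bound is trivial. Lemma~\ref{lem:proj} therefore gives the same estimates as before with larger constants, and the rest of the proof is unchanged. Finally, by part~(i), $\|\hat\bv\|_2\,\hat\bx$ satisfies~\eqref{eq:old} with resolution $\mu\delta$.

\section{Proof of Theorem~\ref{thm:mlr} (Monotone Nonlinearity)}\label{app:mlr}

\subsection{Auxiliary Results for Theorem~\ref{thm:mlr}}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
The kernel $\rho(z,z')=1-h^2(P_z,P_{z'})=\int\sqrt{dP_z\,dP_{z'}}$ is bounded and positive semidefinite. Let $\chi_j$ be the orthonormal Hermite polynomials, and let $g_1,g_2,\ldots$ be independent standard normal variables. Taking expectations in $\sum_{i,l\le m}\rho(g_i,g_l)\chi_j(g_i)\chi_j(g_l)\ge0$ and letting $m\to\infty$ shows that
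\[
a_j:=\E[\rho(g_1,g_2)\chi_j(g_1)\chi_j(g_2)]\ge0.
\]
By Mehler's formula, $1-H(b)=\sum_ja_j\cos^jb$ for $0<b\le\pi/2$. This proves monotonicity.

The bound $H(2b)\le4H(b)$ is the triangle inequality. For the lower bound, take signals $\bx,\bx'$ at angle $b$, and let $X=y\,\ba^T(\bx-\bx')/\|\bx-\bx'\|_2$. The two means of $X$ differ by $\mu\|\bx-\bx'\|_2$, and both second moments are at most $C\psi^2$. By Cauchy--Schwarz, $\mu\|\bx-\bx'\|_2\le C\psi\sqrt{H(b)}$.

Finally, since $h^2\le1$, the interval $[-M,M]$ with $M=\sqrt{2\log(4/H(b))}$ carries every scale $b'\in[b,1]$.
\end{proof}

The next lemma converts Hellinger distance into a score.

\begin{lemma}\label{lem:score}
Suppose that $f$ has MLR, $b\in[1/n,b_0]$, $N(b)\le n$ and $0\le\theta\le b$. There are a score $s$ with $w_s\le80b$ and $N_s\le N(b)$, and a number $F\ge cH(b)$, such that
\[
\PP\big((z,y)\in E_s\big)\le CF,\qquad w_sD_\theta(s)\ge c\sqrt{F\bar H(b)}.
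\]
\end{lemma}
\begin{proof}
Write $H=H(b)$, and let $w$ be the power of two in $[40b,80b)$. We take $c_0$ small enough that $w\le1$.

\emph{Step 1: Localization.} Write $(g,g')=(m-d,m+d)$, where $m\sim\cN(0,\cos^2\frac b2)$ and $d\sim\cN(0,\sin^2\frac b2)$ are independent. Let $\pi(m,d)$ be their joint density, and let $\kappa(m,d)=h^2(P_{m-d},P_{m+d})$, so that $H=\E\kappa$.

The event $|m|>\frac1{2w}$ has probability at most $2e^{-1/(8w^2)}$. By Lemma~\ref{lem:H} and $b\le b_0$, this is at most $H/8$.

On the region where $|m|\le\frac1{2w}$ and $|d|>4b$, we use
\[
\kappa(m,d)\le2\sum_\pm\kappa\big(m\pm\tfrac d2,\tfrac d2\big),\qquad
\frac{\pi(m,d)}{\pi(m\pm\frac d2,\frac d2)}\le\exp\Big(\frac{|d|}b-\frac{5d^2}{4b^2}\Big)\le e^{-16}.
\]
By a change of variables, this region contributes at most $8e^{-16}H\le H/8$ to $\E\kappa$.

Take $N(b)$ intervals of length $b$ that carry the scale $b$, and let $U$ be the part of their union in $[-\frac1{2w},\frac1{2w}]$. Then $\E[\kappa\,\one\{m\in U,|d|\le4b\}]\ge H/4$. The density of $m$ is at most $2\varphi$, and $\kappa$ is even in $d$. We can therefore fix $d\in(0,4b]$ with
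\[
\int_U\kappa(m,d)\varphi(m)\,dm\ge H/8.
\]

\emph{Step 2: Choice of centers.} Let $u$ be uniform on $[0,4w)$, and let $m_j$ be the points of $(u+4w\mathbb Z)\cap U$. There are at most $N(b)$ of them. Put $\gamma_j=w\varphi(m_j)$ and
\[
S=\sum_j\gamma_j\kappa(m_j,d),\qquad S'=\sum_j\int_{|z-m_j|\le2w}h^2(P_z,P_{m_j-d})\varphi(z)\,dz.
\]
By Step 1, $\E_uS\ge H/32$. The joint density of $(g,g')$ at $(z,z')$ is at least $c\varphi(z)/w$ when $|z|\le1/b$ and $|z-z'|\le3w$. Hence
\[
\E_uS'=\frac1{4w}\int_U\int_{|z-m|\le2w}h^2(P_z,P_{m-d})\varphi(z)\,dz\,dm\le CH.
\]
We can thus fix $u$ such that
\begin{equation}\label{eq:S}
S\ge c(H+S').
\end{equation}
Let $c_j$ be a point of $\frac w4\mathbb Z$ nearest to $m_j$. These are valid centers for width $w$. Since $w|m_j|\le\frac12$, the ratio $\varphi(z)/\varphi(m_j)$ lies in $[c,C]$ for $|z-m_j|\le2w$. In particular, $\sum_j\gamma_j\le C$.

\emph{Step 3: Choice of half-lines.} Let
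\[
\nu_j=\tfrac12(P_{m_j+d}+P_{m_j-d}),\qquad\ell_j=\frac{dP_{m_j+d}}{d\nu_j}-1\in[-1,1].
\]
By MLR, $\ell_j$ is nondecreasing. Moreover, $\kappa(m_j,d)=\int\big(1-\sqrt{1-\ell_j^2}\big)\,d\nu_j\le\int\ell_j^2\,d\nu_j$. Hence, for one sign $\varsigma$, the function $F(\lambda)=\sum_j\gamma_j\nu_j(\varsigma\ell_j>\lambda)$ satisfies $\int_0^12\lambda F(\lambda)\,d\lambda\ge S/2$.

Since $F\le C$ and $S\ge cH$, the range $\lambda\le c\sqrt H$ contributes at most $S/4$ to this integral. Put $\mathcal L=\log(e/H)$. The integral of $1+1/(\lambda\mathcal L)$ over $[c\sqrt H,1]$ is at most $C$. Therefore some $\lambda\in(0,1)$ satisfies
\[
\lambda F(\lambda)\ge cS\Big(1+\frac1{\lambda\mathcal L}\Big).
\]
Fix this $\lambda$ and write $F=F(\lambda)$. By~\eqref{eq:S},
\begin{equation}\label{eq:F}
F\ge c(H+S'),\qquad\lambda^2F\ge c\bar H(b).
\end{equation}
Define $s$ by the width $w$, the centers $c_j$, the signs $\varsigma_j=\varsigma$, and the half-lines $Y_j=\{\varsigma\ell_j>\lambda\}$.

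\emph{Step 4: Lower bound on $D_\theta$.} From now on, $z$ and $\xi$ are independent standard normal variables, $g=z\cos\theta+\xi\sin\theta$, and $y=f(g)$. The function $q_j(t)=\varsigma P_t(Y_j)$ is nondecreasing, and
\[
q_j(m_j+d)-q_j(m_j-d)=2\int_{Y_j}\varsigma\ell_j\,d\nu_j\ge2\lambda\nu_j(Y_j).
\]
The function $\bar q_j(z)=\E[q_j(g)\mid z]$ is also nondecreasing. When $|\xi|\le1$ and $|z|\le1/b$, we have $|g-z|\le2b\le w/2-d$. Consequently,
\[
\bar q_j(m_j+w/2)-\bar q_j(m_j-w/2)\ge c\lambda\nu_j(Y_j).
\]
Let $\Lambda_j(z)=\Lambda((z-c_j)/w)$, which is at least $\frac38$ for $|z-m_j|\le w/2$. Integration by parts gives
\[
D_\theta(s)=-\sum_j\int(\Lambda_j\varphi)'\,\bar q_j\,dz=\sum_j\int\Lambda_j\varphi\,d\bar q_j\ge\frac{c\lambda F}w.
\]
With~\eqref{eq:F}, this is the required bound.

\emph{Step 5: Upper bound on the support.} For any set $Y$, we have $P(Y)\le2P'(Y)+4h^2(P,P')$. Thus
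\[
P_g(Y_j)\le4\nu_j(Y_j)+8h^2(P_g,P_z)+8h^2(P_z,P_{m_j-d}).
\]
Multiply by $\one\{|z-c_j|<w\}$, take expectations, and sum over $j$. This gives $\PP((z,y)\in E_s)\le CF+8H(\theta)+8S'$. By Lemma~\ref{lem:H} and~\eqref{eq:F}, the right-hand side is at most $CF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mlr}}

Fix $\theta\in[0,\theta_0]$ and put $b'=\max\{b,\theta\}\le b_0$. Since $\bar H$ is nondecreasing and $N$ is nonincreasing, \eqref{eq:learn} also holds at $b'$. In particular, $N(b')\le n$.

Let $s$ be given by Lemma~\ref{lem:score} at scale $b'$. Then $t_s\le\bar H(b')/C_5\le CF$, so $V_\theta(s)\le CF$ and
\[
\frac{w_s^2D_\theta(s)^2}{V_\theta(s)}\ge c\bar H(b')\ge cC_5t_s.
\]
For large $C_5$, this score is admitted in~\eqref{eq:I}. Hence $\cI(\theta)\ge c\bar H(b')/b'^2$.

If $\theta>b$, then $n\cI(\theta)\theta^2\ge cC_5\Gamma\ge C_3\Gamma$. If $\theta\le b$, then $n\cI(\theta)\epsilon^2\ge C_3\Gamma$ for $\epsilon=Cb\sqrt{\Gamma/(n\bar H(b))}$. Thus~\eqref{eq:cond} holds for this $\epsilon$, and Theorem~\ref{thm:pgd}(ii) completes the proof. \hfill$\square$

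\section{Proof of Theorem~\ref{thm:lower} (Lower Bounds)}\label{app:lower}

\subsection{Auxiliary Results for Theorem~\ref{thm:lower}}

The following comparison is of the type proved by Wong and Shen~\cite{ws}.

\begin{lemma}\label{lem:kl}
If $\int\frac{dP}{dP'}\,dP\le K$ and $h^2(P,P')\le a\le1$, then $\mathrm{KL}(P\|P')\le Ca\log(eK/a)$.
\end{lemma}
\begin{proof}
Let $M=eK/a\ge e$. The function $t\log t-t+1$ is at most $9(\sqrt t-1)^2\log M$ for $t\le M$, and at most $t^2(\log M)/M$ for $t>M$. Put $t=dP/dP'$ and integrate with respect to $P'$.
\end{proof}

As in the lower bounds for linear measurements~\cite{lslow,kkp}, we place a packing in the range of $G$. Since $p\ge C\Gamma_\epsilon$, there is a $1$-separated set $\cU$ of $\lceil(Lr/2\epsilon)^k\rceil$ unit vectors orthogonal to the first coordinate vector $\be_1$. There is also a $(2\epsilon/L)$-separated family $(\bz_\bu)_{\bu\in\cU}$ in $B_2^k(r)$. If $\vartheta:=\epsilon-L\|\bz-\bz_\bu\|_2$ is positive for some $\bu$, set $G(\bz)=\be_1\cos\vartheta+\bu\sin\vartheta$. Otherwise, set $G(\bz)=\be_1$.

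This map is $L$-Lipschitz. Its range contains the points $\bx_\bu=\be_1\cos\epsilon+\bu\sin\epsilon$, which are more than $2\epsilon/3$ apart. Moreover, $\log|\cU|\ge\Gamma_\epsilon/2$, which exceeds a large constant because $Lr\ge C\epsilon$. Let $\bx^*=\bx_\bu$ with $\bu$ uniform on $\cU$. By Fano's inequality, it suffices to prove
\begin{equation}\label{eq:fano}
I(\bu;\bA,\by)\le\tfrac14\log|\cU|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $z_i=\ba_i^T\be_1$ and $g_i=\ba_i^T\bx_\bu$.

\emph{Part (a).} Using $\bigotimes_i\bar P_{z_i}$ as a reference law gives $I(\bu;\bA,\by)\le n\,\E\,\mathrm{KL}(P_g\|\bar P_z)$. Let $g'$ be a conditionally independent copy of $g$ given $z$. The correlation of $g$ and $g'$ is $\cos^2\epsilon\ge\cos2\epsilon$. By convexity and Lemma~\ref{lem:H},
\[
\E\,h^2(P_g,\bar P_z)\le\E\,h^2(P_g,P_{g'})\le H(2\epsilon)\le4H(\epsilon).
\]
Apply Lemma~\ref{lem:kl} to the two joint laws of $(g,z,y)$. This gives $I(\bu;\bA,\by)\le CnH(\epsilon)\log\frac{eK(\epsilon)}{H(\epsilon)}$, and hence~\eqref{eq:fano}.

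\emph{Part (b).} Draw the thresholds independently, with $t_j$ uniform on $I_j=[-1+\frac{2j-2}Q,-1+\frac{2j-1}Q]$. For a small constant $c'$, put
\[
\rho=\frac{c'\sqrt{\Gamma_\epsilon/Q}}{n\log n}\le\frac1n.
\]
Let $\cG$ be the event that $\max_i|g_i-z_i|\le\rho$ and that every interval of length $2/n$ contains at most $C\log n$ of the $z_i$. This event depends only on $(\bA,\bu)$. Gaussian and binomial tail bounds give $\PP(\cG)\ge0.9$, provided that the constant $c$ in the statement is small compared with $c'$.

The vector $\by$ is a function of the sets $S_j=\{i:g_i>t_j\}$, which are independent given $(\bA,\bu)$. Let $\pi_j^\bu$ be the conditional law of $S_j$, and let $\pi_j^0$ be the corresponding law with $z_i$ in place of $g_i$. Then $\pi_j^\bu(S)=Qv^\bu_{j,S}$, where $v^\bu_{j,S}$ is the length of
\[
I_j\cap\big[\max_{i\notin S}g_i,\ \min_{i\in S}g_i\big).
\]
Define $v^0_{j,S}$ in the same way from the $z_i$. On $\cG$, we have $|v^\bu_{j,S}-v^0_{j,S}|\le2\rho$, and therefore
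\[
\Big(\sqrt{v^\bu_{j,S}}-\sqrt{v^0_{j,S}}\Big)^2\le\omega(v^\bu_{j,S})+\omega(v^0_{j,S}),
\]
where $\omega(v)=\min\{2\rho,4\rho^2/v\}$ for $v>0$ and $\omega(0)=0$.

In each of the two families, the positive lengths are those of the pieces into which $n$ independent standard normal points cut the intervals $I_j$. The expected number of pieces of length at most $v$ is at most $Cn^2v$. For $v<1/Q$, this follows by counting pairs of points, or of a point and an endpoint, within distance $v$. For $v\ge1/Q$, it holds because there are at most $2n$ pieces. Integrating by parts, we obtain
\begin{equation}\label{eq:spacing}
\E\Big[\one_\cG\sum_jh^2(\pi_j^\bu,\pi_j^0)\Big]\le CQn^2\int_0^1\omega(v)\,dv\le CQn^2\rho^2\log\frac e\rho.
\end{equation}

Now condition on $\bA$ and on $\cG$. The set $S_j$ is determined by the block of consecutive $z_i$ within distance $\rho$ of $t_j$, including its position in the ordering, and by a subset of that block. Thus $S_j$ takes at most $n^C$ values as $\bu$ and $t_j$ vary.

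Let $a_j$ be the conditional mean of $h^2(\pi_j^\bu,\pi_j^0)$. By convexity and the triangle inequality, the joint law of $(\bu,S_j)$ is within squared Hellinger distance $4a_j$ of the product of its marginals. Lemma~\ref{lem:kl} with $K=n^C$ then bounds the conditional mutual information of $\bu$ and $S_j$ by $C(a_j+n^{-2})\log n$. Since the $S_j$ are independent given $(\bA,\bu)$, their joint information is at most the sum of these bounds.

Revealing $\one_\cG$ costs at most $\log2$, and the complement of $\cG$ contributes at most $0.1\log|\cU|$. By~\eqref{eq:spacing},
\[
I(\bu;\bA,\by)\le C+0.1\log|\cU|+CQn^2\rho^2\log\frac e\rho\,\log n\le C+0.1\log|\cU|+Cc'^2\log\frac e{c'}\cdot\Gamma_\epsilon.
\]
For small $c'$, this gives~\eqref{eq:fano}. \hfill$\square$

\end{document}
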